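\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\lag}{\mathsf{L}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{On improved estimation in a Gaussian vector autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least squares estimator of the coefficients of a $d$-dimensional Gaussian autoregression of order $p$ under quadratic loss. One trajectory of length $n$, started at zero, is observed. The noise covariance is known and the roots are unrestricted. We prove that, for all sufficiently large $n$, least squares is admissible if and only if $(d-1)p\le1$. In particular, the four coefficients of a bivariate first order model then admit no uniform improvement, but a second lag or a third series makes one possible. When $(d-1)p\ge2$ and $n\ge\max(2d^2p+2,\,dp^2+2p+1)$, some estimator has a strictly smaller exact risk at every parameter value, whether stationary, unit root or explosive. This estimator is obtained by duality and is not given in closed form.
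\end{abstract}

\noindent{\sl Keywords}: Vector autoregression; Improved estimation; Admissibility; Stein phenomenon; Controllability Gramian.

\medskip
\noindent{\sl AMS subject classifications}: Primary: 62C15; Secondary: 62M10

\section{Introduction}

Stein \cite{St56} and James and Stein \cite{JS} showed that the usual estimator of a Gaussian mean can be uniformly improved under quadratic loss exactly when the mean has at least three coordinates. Brown \cite{Br71} explained this threshold by the transience of a diffusion on the parameter space. Eaton \cite{Ea} related admissibility in general models to the recurrence of a Markov chain.

For dependent observations, exact results concern mainly a mean or a deterministic signal \cite{FoPe,Pch,PPP}. Pchelintsev \cite{Pch} considered an observation $Y=\theta+\xi$ with conditionally Gaussian noise. Under bounds on the random covariance, he showed that $(1-c/\|Y\|)Y$ improves on $Y$ over a given compact set, starting from dimension two. In his applications the noise is an autoregression or an Ornstein--Uhlenbeck process, whose coefficient is a nuisance parameter.

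Here we ask whether the estimate of the dynamics itself can be improved, and on the whole parameter space. Shrinkage of vector autoregressions is common practice \cite{Li}, and it is supported by asymptotic risk comparisons in regular models \cite{Ha}. Such comparisons do not decide whether least squares is dominated at a fixed sample size.

Suppose that the observations $X_1,\dots,X_n\in\R^d$ satisfy
\begin{equation}\label{model}
X_t=\theta_1X_{t-1}+\dots+\theta_pX_{t-p}+\xi_t,\qquad X_t=0\ \text{ for } t\le0,
\end{equation}
where the $\xi_t$ are independent $\mathcal N_d(0,I_d)$ vectors. Put $m=dp$. The parameter $\theta=(\theta_1,\dots,\theta_p)$ ranges over all of $\R^{d\times m}$. The least squares estimator (LSE) based on $k$ observations is
\[
\hat\theta_k=\sum_{t=1}^kX_tZ_t'A_k^{-1},\qquad A_k=\sum_{t=1}^kZ_tZ_t',\qquad Z_t=(X_{t-1}',\dots,X_{t-p}')'.
\]
We write $\hat\theta=\hat\theta_n$, and for an estimator $\theta^*$ we set
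\[
R(\theta,\theta^*)=\E_\theta\|\theta^*-\theta\|^2,\qquad \Delta(\theta)=R(\theta,\theta^*)-R(\theta,\hat\theta),
\]
where $\|\cdot\|$ is the Euclidean (Frobenius) norm. The likelihood is a Gaussian function of $\theta$ with a random covariance. However, the regressors depend on the noise, so the conditional integration by parts used in \cite{Pch} does not apply.

We prove that in model \eqref{model}, for all sufficiently large $n$,
\[
\hat\theta\ \text{ is inadmissible}\iff d\ge3,\ \text{ or }\ d=2\text{ and }p\ge2.
\]
So the answer is not determined by the number of parameters. Informally, a large root is estimated so precisely that Brown's diffusion cannot escape to infinity by increasing the spectral radius. It must escape through parameters of large norm and bounded spectral radius. There are none if $d=1$, and too few if $d=2$ and $p=1$.

We use the classical duality between domination and Bayes risks \cite{Bl,St55}. The main new step is a bound for the variation of a smoothed prior in terms of its Bayes gain over the LSE. It comes from identities for the likelihood at trajectories which return to the zero state. The idea that a random covariance couples the estimation of different coordinates is familiar from Brown's ancillarity paradox \cite{Br90}.

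Section 2 proves the existence of an improved estimator. Section 3 proves admissibility in the remaining cases. Section 4 treats other covariances and losses. The proofs of the lemmas are in the Appendix.

\section{The upper bound for the difference of risks}

Assume that

\smallskip
$(\mathbf{C_1})$\quad $(d-1)p\ge2$;

\smallskip
$(\mathbf{C_2})$\quad $n\ge\max(2d^2p+2,\ dp^2+2p+1)$.

\smallskip
\noindent We write $\jb\theta=1+\|\theta\|$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,p,n$. The unit coordinate vectors of $\R^d$ are $\iota_1,\dots,\iota_d$.

\begin{theorem}\label{Th1}
Under conditions $(\mathbf{C_1})$ and $(\mathbf{C_2})$, the LSE in model \eqref{model} has finite risk, and there exist an estimator $\theta^*$ and constants $c,K>0$ such that
\[
\Delta(\theta)\le-c\,\jb\theta^{-K}\qquad\text{for all }\theta\in\R^{d\times m}.
\]
\end{theorem}

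\begin{proof}
\emph{Step 1. Reduction to priors.} Let $q_\theta(x)$ be the density of a trajectory $x=(x_1,\dots,x_k)$. For a measure $\mu$ and for $A_k(x)>0$, put
\[
M_k(x)=\int q_\theta(x)\,d\mu,\qquad U_k(x)=\int(\theta-\hat\theta_k(x))\,q_\theta(x)\,d\mu.
\]
If $\mu$ and the Bayes risk of $\hat\theta$ are finite, completing the square gives
\begin{equation}\label{gain}
G(\mu):=\sup_{\theta^*}\int(-\Delta)\,d\mu=\int\frac{\|U_n(x)\|^2}{M_n(x)}\,dx.
\end{equation}

\begin{lemma}\label{Ldual}
The LSE has finite risk. If $w$ is a positive function and $G(\mu)\ge\int w\,d\mu$ for all finitely supported $\mu$, then some estimator satisfies $\Delta\le-w$ everywhere.
\end{lemma}

\begin{lemma}\label{Lgrowth}
There is $K>0$ such that, for all finitely supported $\mu$,
\[
\int\jb\theta^{-K}d\mu\le C\,G(\mu)+C\int e^{-2\|\theta\|^2}d\mu.
\]
\end{lemma}

By these lemmas it suffices to prove that
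\begin{equation}\label{goal}
G(\mu)\ge c\int e^{-2\|\theta\|^2}d\mu\quad\text{for all finitely supported }\mu.
\end{equation}

\emph{Step 2. Test trajectories.} For a parameter $\vt$, let $S$ be the $m\times m$ companion matrix with first block row $\vt$, and let $\rho(\vt)$ be its spectral radius. Put $B=(I_d,0,\dots,0)'$. The residuals $e_t=x_t-\vt Z_t$ are linear coordinates on the sample space with unit Jacobian, and
\[
Z_1=0,\qquad Z_{t+1}=SZ_t+Be_t.
\]
Define
\[
\Gamma=\sum_{k=0}^{m-1}S^kBB'S'^k,\qquad J=(\det\Gamma)^{d/2},\qquad\kappa=\lambda_{\min}(\Gamma)^{-1/2}.
\]
The matrix $(B,SB,\dots,S^{p-1}B)$ is block triangular with identity diagonal, so $\det\Gamma\ge1$. Hence $J$ and $\kappa$ grow at most polynomially in $\vt$.

For $V=(V_1,\dots,V_p)$ write $V(s)=\sum_jV_js^j$, and put $P_\vt(s)=I_d-\vt(s)$. If $[\,\cdot\,]_k$ denotes the coefficient of $s^k$, then
\begin{equation}\label{length}
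\|V\Gamma^{1/2}\|^2=\sum_{k=1}^m\big\|[V(s)P_\vt(s)^{-1}]_k\big\|^2.
\end{equation}

The normalized matrices $\bar S=\Gamma^{-1/2}S\Gamma^{1/2}$ and $\bar B=\Gamma^{-1/2}B$ satisfy
\begin{equation}\label{contr}
\sum_{k=0}^{m-1}\bar S^k\bar B\bar B'\bar S'^k=I_m.
\end{equation}
On the set $\Omega=\{\vt:\rho(\vt)\le1\}$, the Cayley--Hamilton theorem gives $S\Gamma S'\le C\Gamma$. Thus, although $\Omega$ is unbounded, the pairs $(\bar S,\bar B)$ stay in a compact set of pairs satisfying \eqref{contr}. In particular $\kappa\ge c\|\bar B\|\ge c$ on $\Omega$.

Put $N=n-1$. We define a trajectory $x^\vt$ of length $N$ through its residuals $e^\vt$. They consist of $d$ blocks of length $2m$, followed by zeros. In the $i$th block, with time counted from its start,
\[
e_1=\iota_i,\qquad e_2=\dots=e_m=0,\qquad e_{2m-k}=-B'S'^k\Gamma^{-1}S^{2m-1}B\iota_i\quad(0\le k<m).
\]
During this block the state visits the points $S^kB\iota_i$, $0\le k<m$, and then returns to zero. Since $N>2md$, at $x^\vt$ we have
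\begin{equation}\label{quiet}
A_N\ge\Gamma,\qquad Z_N=Z_{N+1}=0,\qquad e_N=0.
\end{equation}
The formula for $e^\vt$ is smooth on the set of all controllable pairs, that is, pairs with $\Gamma>0$. It is unchanged by a linear change of the state coordinates. In particular, $e^\vt$ is bounded on $\Omega$.

Let $M_N^0$ be the function $M_N$ for Lebesgue measure, and put
\[
\Phi(x)=\frac{M_N(x)}{M^0_N(x)},\qquad F(\vt)=\Phi(x^\vt),\qquad \bar U(x)=\int_{\R^d}U_n(x,y)\,dy.
\]
The function $F$ is a smoothed density of $\mu$. We control it by
\[
g(\vt)=J\max_{|\alpha|\le4}\big(\|\partial_e^\alpha U_N(x^\vt)\|+\|\partial_e^\alpha\bar U(x^\vt)\|\big),
\]
where the derivatives are taken in the residual coordinates of $\vt$.

\begin{lemma}\label{Ldiff}
Let $\int\jb\theta^{-K}d\mu<\infty$ and $\vt\in\Omega$. For every increment $\delta x$ with residuals $\delta e$, and every $V\in\R^{d\times m}$,
\begin{align}
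|d\Phi(x^\vt)\,\delta x|&\le Cg(\vt)\big(\kappa^{-1}\|\delta e\|+\min(\|\delta e\|,\|\delta x\|)\big),\label{dPhi}\\
|dF(\vt)\,V|&\le Cg(\vt)\,\|V\Gamma^{1/2}\|.\label{dF}
\end{align}
\end{lemma}

\begin{lemma}\label{Lint}
Let $\mu$ be finitely supported, with $\int\jb\theta^{-K}d\mu\le C_0$. Put $E=\{\vt\in\Omega:F(\vt)\le1\}$. Then, with $C$ depending also on $C_0$,
\[
\int_E\jb\vt^{-1/4}g(\vt)^2d\vt\le C\,G(\mu)+C\int_E\jb\vt^{-dm-1}d\vt.
\]
Moreover, $F(\vt)\to0$ as $\vt\to\infty$ in $\Omega$.
\end{lemma}

\emph{Step 3. Consequences of the failure of \eqref{goal}.} Suppose that there are finitely supported $\mu_k$ with $\int e^{-2\|\theta\|^2}d\mu_k=1$ and $G(\mu_k)\to0$. Write $F_k,g_k$ for the corresponding functions.

By Lemma \ref{Lgrowth}, the integrals $\int\jb\theta^{-K}d\mu_k$ are bounded. Hence a subsequence converges vaguely to a measure $\mu$, and the integrals of continuous functions of order $o(\jb\theta^{-K})$ converge. So $\mu\ne0$, and the functions $M_N$, $M_n$, $U_n$ converge locally uniformly on their domains.

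By \eqref{gain} and the Cauchy--Schwarz inequality, $U_n\equiv0$ for the limit measure. Therefore $\bar U\equiv0$. Also $U_N\equiv0$, because delaying a trajectory by one step gives
\begin{equation}\label{delay}
U_n(0,x)=(2\pi)^{-d/2}U_N(x),\qquad M_n(0,x)=(2\pi)^{-d/2}M_N(x).
\end{equation}
By \eqref{dF}, the limit function $F$ has zero differential on $\Omega$. Every point of $\Omega$ is joined to zero within $\Omega$ by the path $(t\vt_1,\dots,t^p\vt_p)$. Hence $F$ is a positive constant on $\Omega$. Multiplying all $\mu_k$ by one number, we make this constant equal to $2$.

Put $h_k=\min(F_k,1)$ and $\tilde g_k=g_k\mathbf 1_{\{F_k\le1\}}$. Each $h_k$ tends to zero at infinity in $\Omega$. On any compact subset of $\Omega$ we have $F_k>1$, and so $h_k=1$, for large $k$. Lemma \ref{Lint} now gives
\begin{equation}\label{energy}
\mathcal E_k:=\int_\Omega\jb\vt^{-1/4}\tilde g_k(\vt)^2d\vt\longrightarrow0.
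\end{equation}
We show that these properties are incompatible.

\emph{Step 4. An unbounded family of stable models.} Consider the parameters defined by
\begin{equation}\label{family}
P_\vt(s)=P_0(s)(I_d-sH),\qquad H=OTO'.
\end{equation}
Here $O$ is orthogonal and $T$ is upper triangular. The diagonal entries $\lambda_i$ of $T$ range over fixed disjoint closed intervals of positive length in $[1/4,1/2]$. The polynomial $P_0$ has degree at most $p-1$, and $P_0(0)=I_d$. Its other coefficients range over a closed ball so small that $\det P_0(s)\ne0$ for $|s|\le4$. All these $\vt$ belong to $\Omega$.

We claim that $(P_0,O,T)\mapsto\vt$ has bounded multiplicity and a Jacobian bounded below, however large the off-diagonal entries of $T$ are. The Schur map $(O,T)\mapsto H$ has multiplicity at most $2^d$, and its Jacobian is a constant times $\prod_{i<j}|\lambda_i-\lambda_j|$ (see \cite{Ed}).

For the map $(P_0,H)\mapsto\vt$, put $Q(\lambda)=\lambda^{p-1}P_0(1/\lambda)=\sum_jQ_j\lambda^j$. The differential of $Q(\lambda)(\lambda I_d-H)$ is
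\[
\delta Q(\lambda)(\lambda I_d-H)-Q(\lambda)\,\delta H.
\]
Right division by $\lambda I_d-H$ maps a polynomial to its quotient and remainder with unit Jacobian. Here the quotient is $\delta Q$ plus terms in $\delta H$, and the remainder is $-\sum_jQ_j\,\delta H\,H^j$. Triangularizing $H$, we find the Jacobian $\prod_i|\det Q(\lambda_i)|\ge c$. The number of regular preimages is bounded by B\'ezout's theorem. This proves the claim.

\emph{Step 5. The case $d\ge3$.} Let $\tau=(\tau_1,\tau_2,\tau_3)=(T_{13},T_{23},T_{12})$ range over $[0,\infty)^3$, and keep the other entries above the diagonal in $[0,1]$. By Step 4 and Fubini's theorem, for each $k$ we can fix all variables except $\tau$ so that
\[
\int_{[0,\infty)^3}\jb\tau^{-1/4}\tilde g_k^2\,d\tau\le C\mathcal E_k.
\]
For $V=\partial\vt/\partial T_{ij}$ we have
\[
V(s)P_\vt(s)^{-1}=sP_0(s)\,O\iota_i\iota_j'(I_d-sT)^{-1}O'P_0(s)^{-1}.
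\]
For $l<m$, the third row of $T^l$ is bounded, and the second row is bounded by $C(1+\tau_2)$. So \eqref{length} and \eqref{dF} give, almost everywhere,
\[
|\partial_1h_k|+|\partial_2h_k|+(1+\tau_2)^{-1}|\partial_3h_k|\le C\tilde g_k.
\]

Consider the averages of $h_k$ over boxes $[0,l_1]\times[0,l_2]\times[0,l_3]$. Suppose that the $i$th side is changed. Let $l$ be the larger of its two lengths, and let $\mathcal A$ be the product of the other two sides. By the Cauchy--Schwarz inequality, the average changes by at most $(l/\mathcal A)^{1/2}$ times the $L_2$ norm of $\partial_ih_k$ on the larger box. For $r=1,2,4,\dots$ make the changes
\[
(r^2,1,r)\to(r^2,1,2r)\to(r^2,r^2,2r)\to(4r^2,r^2,2r)\to(4r^2,1,2r).
\]
Each of them has $l/\mathcal A\le2/r$, and the third side is changed only when $l_2=1$. Hence each alters the average by at most $Cr^{-1/4}\mathcal E_k^{1/2}$.

For large $k$ the first average equals $1$, while the averages tend to zero as $r\to\infty$. Summing over $r$ gives $1\le C\mathcal E_k^{1/2}$, which contradicts \eqref{energy}.

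\emph{Step 6. The case $d=2$, $p\ge2$.} Now there is only one free entry, $\tau=T_{12}\in[1,\infty)$, and we need the finer bound \eqref{dPhi}. Since $p\ge2$, we may take $V(s)=s(I_2-sH)$ in \eqref{length}. Then $V(s)P_\vt(s)^{-1}=sP_0(s)^{-1}$, whereas $\|V\|\ge\tau$. Therefore
\begin{equation}\label{kappa}
\kappa\ge c\tau.
\end{equation}

Put $D=\mathrm{diag}(\tau,1)$, $x_t=OD\tilde x_t$ and $y_t=O'(x_t-Hx_{t-1})$. With $\lag$ the lag operator,
\[
P_0(\lag)Oy_t=e_t,\qquad
\tilde x_t=\begin{pmatrix}\lambda_1&1\\0&\lambda_2\end{pmatrix}\tilde x_{t-1}+\begin{pmatrix}1/\tau&0\\0&1\end{pmatrix}y_t.
\]
In the state coordinates $(y_{t-1},\dots,y_{t-p+1},\tilde x_{t-p})$ this system is affine in $1/\tau$. It remains controllable at $1/\tau=0$: the $y_t$ can be chosen freely, and their second coordinates control $\tilde x$. Consequently $e^\vt$, and with it $\tilde x$, is a smooth function of $1/\tau\in[0,1]$ and of the other variables in \eqref{family}. Differentiating $x_t=OD\tilde x_t$, we obtain
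\[
\partial_\tau x^\vt=\tau^{-1}x^\vt+\delta x,\qquad\|\delta x\|\le C/\tau.
\]
The first term has residuals of norm at most $C/\tau$. The second has residuals of norm at most $C$, because $\|\vt\|\le C\tau$. Applying \eqref{dPhi} to each term and using \eqref{kappa}, we get $|\partial_\tau h_k|\le C\tilde g_k/\tau$.

Fix the other variables by Fubini's theorem, as in Step 5. For large $k$,
\[
1\le\int_1^\infty|\partial_\tau h_k|\,d\tau\le C\Big(\int_1^\infty\tau^{-1/4}\tilde g_k^2\,d\tau\Big)^{1/2}\Big(\int_1^\infty\tau^{-7/4}d\tau\Big)^{1/2}\le C\mathcal E_k^{1/2}.
\]
This again contradicts \eqref{energy}. So \eqref{goal} holds, and Theorem \ref{Th1} is proved.
\end{proof}

In particular, $\sup_{\theta\in\Theta}\Delta(\theta)<0$ for every compact set $\Theta$. This is the form of improvement studied in \cite{Pch}, but here one estimator serves all compact sets.

\section{Admissibility in the remaining autoregressions}

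Condition $(\mathbf{C_1})$ excludes the bivariate first order model and the scalar models. One argument covers both cases. We do not try to optimize the sample size.

\begin{theorem}\label{Th2}
Let $(d-1)p\le1$. There is $n_0=n_0(d,p)$ such that, for $n\ge n_0$, the LSE in model \eqref{model} has finite risk, and every estimator with $\Delta\le0$ on $\R^{d\times m}$ coincides with it almost everywhere.
\end{theorem}

\begin{proof}
In this proof $a$ denotes exponents that depend on $d$ and $p$ but not on $n$.

Let $\tilde\theta=\hat\theta+\eta A_n^{-1/2}$, where $\eta$ is an independent standard Gaussian $d\times m$ matrix. This is a draw from the posterior under Lebesgue measure. So the measure $d\theta\,\PP_\theta(d\tilde\theta)$ is symmetric in $(\theta,\tilde\theta)$. For bounded $h\ge0$ with compact support we use Eaton's inequality \cite{Ea} in the form
\begin{equation}\label{eaton}
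G(h^2d\theta)\le\int\E_\theta\big[\|\theta-\tilde\theta\|^2(h(\theta)-h(\tilde\theta))^2\big]\,d\theta.
\end{equation}
To obtain it from \eqref{gain}, write the posterior covariance of $\theta$ and $h^2(\theta)$ as $\frac12\E[(\theta-\tilde\theta)(h^2(\theta)-h^2(\tilde\theta))\,|\,x]$ and apply the Cauchy--Schwarz inequality.

Put $\Xi=\|(\xi_1,\dots,\xi_n)\|+\|\eta\|$ and $\tilde\xi_t=X_t-\tilde\theta Z_t$. Since least squares is an orthogonal projection,
\[
\|(\tilde\theta-\theta)A_n^{1/2}\|\le\Xi,\qquad\|\tilde\xi_t\|\le\Xi.
\]
With $\chi_\theta=\det P_\theta$ we also have
\begin{equation}\label{adj}
\chi_\theta(\lag)X_t=\adj P_\theta(\lag)\,\xi_t,\qquad\chi_{\tilde\theta}(\lag)X_t=\adj P_{\tilde\theta}(\lag)\,\tilde\xi_t.
\end{equation}

We first bound $A_n$ from below through the noise, in the manner of \cite{LW}. For $v\in\R^m$, the quantity $\chi_\theta(\lag)v'Z_t$ equals $\sum_jv_j\xi_{t-j}$ if $d=1$. It equals $v'\xi_{t-1}+v'(\theta-I_2\tr\theta)\xi_{t-2}$ if $d=2$. In both cases it is a linear form in $\xi_{t-1},\dots,\xi_{t-m}$ of norm at least $\|v\|$.

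Summing its squares over $t=m+1,2m+1,\dots$, we get, for $r\ge1$ and $\rho(\theta)\le2r$,
\[
\lambda_{\min}(A_n)\ge cr^{-2m}\lambda_{\min}(\mathcal W).
\]
Here $\mathcal W$ is a standard Wishart matrix of order $dm$ with $\lfloor(n-1)/m\rfloor$ degrees of freedom. For large $n$ it follows that the risk of the LSE is locally bounded, and that
\begin{equation}\label{mom}
\E_\theta\|\tilde\theta-\theta\|^4\le Cr^{4m}\qquad\text{if }\rho(\theta)\le2r.
\end{equation}

Let $\phi(t)=\min(1,(2-t)_+)$. For $L\ge r$ take
\[
h(\theta)=\phi(\rho(\theta)/r)\,\phi(\|\theta\|/L).
\]
The support of $h$ has volume at most $Cr^aL$. For $d=1$ this holds because $|\theta_j|\le Cr^j$. For $d=2$, write
\[
\theta=tI_2+\theta^\circ,\qquad\theta^\circ=\begin{pmatrix}t_1&t_2+t_3\\t_2-t_3&-t_1\end{pmatrix}.
\]
On the support, $|t|\le2r$, $|t_3|\le2L$ and $|t_1^2+t_2^2-t_3^2|\le4r^2$. These conditions define a set of volume at most $Cr^3L$.

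Call a pair $(\theta,\tilde\theta)$ exceptional if
\[
\|\theta-\tilde\theta\|\le L,\qquad|\rho(\theta)-\rho(\tilde\theta)|>1/L,\qquad\max(\rho(\theta),\rho(\tilde\theta))>r.
\]
All other pairs satisfy $|h(\theta)-h(\tilde\theta)|\le(1+\|\theta-\tilde\theta\|)/L$. The integrand in \eqref{eaton} vanishes unless one of the two points lies in the support of $h$. By symmetry and \eqref{mom}, the nonexceptional pairs therefore contribute at most $Cr^a/L$.

If an exceptional pair contributes, both points have norm at most $3L$. By symmetry we may assume that $\rho(\theta)>\rho(\tilde\theta)+1/L$. Let $\lambda$ be an eigenvalue of the companion matrix of $\theta$ with $|\lambda|=\rho(\theta)$. Then $r<|\lambda|\le CL$, and so
\[
|\chi_{\tilde\theta}(1/\lambda)|\ge cL^{-2m}.
\]
Factor $\chi_\theta(s)=(1-\lambda s)\beta(s)$ and put $Y_t=\beta(\lag)X_t$. The two equations \eqref{adj} give, respectively,
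\[
\max_{j\le m}\|Y_{n-j}-\lambda^{-j}Y_n\|\le CL^a\Xi,\qquad\|\chi_{\tilde\theta}(\lag)Y_n\|\le CL^a\Xi.
\]
Hence $\|Y_n\|\le CL^a\Xi$ for such a pair.

On the other hand, $Y_n$ is the sum of $\lambda^{n-1}\adj P_\theta(1/\lambda)\,\xi_1$ and a vector independent of $\xi_1$. Therefore
\[
\PP_\theta(\|Y_n\|\le CL^a\Xi)\le\PP(\Xi>L)+\frac{CL^{a+1}r^{1-n}}{\|\adj P_\theta(1/\lambda)\|}.
\]
The denominator equals $1$ if $d=1$. If $d=2$, it is at least $c\|\theta^\circ\|/L$, and $1/\|\theta^\circ\|$ is locally integrable. Integrating over $\|\theta\|\le3L$ and collecting terms, we obtain
\[
G(h^2d\theta)\le Cr^a/L+CL^a(r^{-n}+e^{-L}).
\]
With $L=r^{a+1}$ and $n>a(a+1)$, this tends to zero as $r\to\infty$, while $h\uparrow1$.

Finally, let $\theta^*$ satisfy $\Delta\le0$. The midpoint $(\theta^*+\hat\theta)/2$ gains at least $\E_\theta\|\theta^*-\hat\theta\|^2/4$ over the LSE. So
\[
\int h^2(\theta)\,\E_\theta\|\theta^*-\hat\theta\|^2d\theta\le4G(h^2d\theta)\to0,
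\]
and $\theta^*=\hat\theta$ almost everywhere.
\end{proof}

\begin{corollary}
Fix $d$ and $p$. For all sufficiently large $n$, the LSE in model \eqref{model} is admissible on $\R^{d\times m}$ if and only if $(d-1)p\le1$.
\end{corollary}

\section{Improved estimation for other covariances and losses}

\begin{proposition}
Theorems \ref{Th1} and \ref{Th2} remain true for noise $\mathcal N_d(0,\Sigma)$ with any known $\Sigma>0$, and for any loss that is a fixed positive definite quadratic form in $\theta^*-\theta$. The constant $c$ then depends also on $\Sigma$ and the loss. Theorem \ref{Th2} remains true when $\Sigma$ is unknown.
\end{proposition}

\begin{proof}
Replacing $X_t$ by $\Sigma^{-1/2}X_t$ replaces $\theta_j$ by $\Sigma^{-1/2}\theta_j\Sigma^{1/2}$, and the LSE transforms in the same way. So only the loss changes.

Let the loss be $(v,\mathcal Qv)$ at $v=\theta^*-\theta$. We use a standard device (see \cite{Ra}). If $\hat\theta+f$ has Euclidean risk difference $\Delta$, then under the new loss $\hat\theta+t\mathcal Q^{-1}f$ has risk difference
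\[
2t\,\E_\theta(f,\hat\theta-\theta)+t^2\E_\theta(f,\mathcal Q^{-1}f)\le t\Delta(\theta),\qquad0<t\le\lambda_{\min}(\mathcal Q).
\]
The same argument works with the two losses interchanged.

If $\Sigma$ is unknown, an estimator that is never worse than the LSE is in particular never worse at $\Sigma=I_d$. Under the conditions of Theorem \ref{Th2}, it therefore equals the LSE almost everywhere.
\end{proof}

\section{Conclusions}

For a sufficiently long Gaussian autoregression with zero initial state and known noise covariance, the Stein phenomenon occurs exactly when $(d-1)p\ge2$. The proof locates its cause in stable models with large non-normal coefficient matrices.

We have not found a closed form for the improved estimator, nor the size of its gain as $n\to\infty$. We also leave open the case of a nonzero initial state, and whether Theorem \ref{Th1} holds when the noise covariance is unknown.

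\section{Appendix}

We use the following interpolation inequality. If $f$ is smooth on a ball $\mathcal B\subset\R^D$ with centre $y$ and radius $r\le1$, and $|\alpha|\le k<l$, then
\begin{equation}\label{interp}
\|\partial^\alpha f(y)\|\le C_l\Big(r^{-D-k}\int_{\mathcal B}\|f\|+r^{l-k}\sup_{\mathcal B}\|\nabla^lf\|\Big).
\end{equation}
It follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $l$.

\subsection*{6.1. Proof of Lemma \ref{Ldual}}

By $(\mathbf{C_2})$, the vectors $Z_{1+jp}$, $1\le j\le m+2$, all enter $A_n$. They form a nondegenerate Gaussian $m\times(m+2)$ matrix. Its density is bounded by a multiple of the density of a matrix with independent identically distributed centred Gaussian entries. By the Wishart distribution, $\E_\theta\lambda_{\min}(A_n)^{-s}<\infty$ for $0<s<3/2$. Since
\[
\|\hat\theta-\theta\|^2\le\lambda_{\min}(A_n)^{-1}\sum_t\|\xi_t\|^2,
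\]
H\"older's inequality shows that the risk is finite.

The second assertion is a form of Stein's theorem \cite{St55}. All the laws $\PP_\theta$ are equivalent. By Fatou's lemma, each convex set $\{\theta^*\in L_2(\PP_0):R(\theta,\theta^*)\le y\}$ is closed, hence weakly closed. For $\theta=0$ it is weakly compact. So it suffices to obtain $\Delta\le-w$ on each finite set $\Theta\ni0$.

The vectors in $\R^\Theta$ that majorize the risk of some estimator form a convex set, which is closed by the same compactness. Suppose that it does not contain $R(\cdot,\hat\theta)-w$. Strict separation then gives a nonnegative measure $\mu$ on $\Theta$ with $G(\mu)<\int w\,d\mu$, contrary to the assumption. \qed

\subsection*{6.2. Proof of Lemma \ref{Lgrowth}}

Put $\mathcal H(L)=\int\exp(-\|\theta\|^2/(2L^2))\,d\mu$. For $L\ge1$, let $x^L$ be the trajectory of length $n$ that equals $\iota_i/L$ at time $1+(i-1)(p+1)$, $1\le i\le d$, and zero at all other times. For this trajectory $x_n=0$, $Z_n=0$, and
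\[
q_\theta(x^L)=(2\pi)^{-nd/2}\exp\big(-(d+\|\theta\|^2)/(2L^2)\big).
\]

The entries of $x_n$ and $Z_n$ are among the coordinates of $x$. Let $D_{ij}=\partial^2/\partial x_{n,i}\,\partial Z_{n,j}$. Since $\partial q_\theta/\partial x_{n,i}=(\theta Z_n-x_n)_i\,q_\theta$, we have $D_{ij}q_\theta(x^L)=\theta_{ij}q_\theta(x^L)$. Put $W=\int\nabla_\theta q_\theta\,d\mu=-U_nA_n$. Then
\begin{equation}\label{div}
\sum_{i,j}D_{ij}W_{ij}(x^L)=\int\Big(dm-\frac{\|\theta\|^2}{L^2}\Big)q_\theta(x^L)\,d\mu.
\end{equation}

The map from $x$ to its residuals at $\theta$ has norm at most $C\jb\theta$. Hence, for a small $c$, on the ball $\|x-x^L\|\le c/L$ we have $A_n>0$ and $q_\theta(x)\le C\exp(-\|\theta\|^2/(4L^2))$. On this ball
\[
M_n\le C\mathcal H(2L),\qquad\|\nabla^3W\|\le CL^7\mathcal H(2L),
\]
and by \eqref{gain} the integral of $\|W\|$ over it is at most $C(G(\mu)\mathcal H(2L))^{1/2}$.

Apply \eqref{interp} to the left side of \eqref{div}, with $k=2$, $l=3$, and $r$ a small multiple of $L^{-7}$. On the right side use the inequality
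\[
(s-dm)e^{-s/2}\ge e^{-s/2}-C_1e^{-2s},\qquad s\ge0.
\]
For every $\varepsilon>0$ we obtain
\[
\mathcal H(L)\le C_1\mathcal H(L/2)+\varepsilon\mathcal H(2L)+C_\varepsilon L^{14(nd+2)}G(\mu).
\]

Choose $K_1\ge14(nd+2)$ with $C_12^{-K_1}\le1/4$, and put $\varepsilon=2^{-K_1-2}$. Since $\mu$ is finite, $\mathcal H^*=\sup_{j\ge-1}2^{-jK_1}\mathcal H(2^j)$ is finite. It satisfies
\[
\mathcal H^*\le2^{K_1}\mathcal H(1/2)+\mathcal H^*/2+CG(\mu).
\]
Thus $\mathcal H^*\le C(\mathcal H(1/2)+G(\mu))$. Summing over dyadic shells gives the lemma with $K=K_1+1$. \qed

\subsection*{6.3. Proof of Lemma \ref{Ldiff}}

Use the normalized variables
\[
z=(\theta-\vt)\Gamma^{1/2},\quad\zeta_t=\Gamma^{-1/2}Z_t,\quad a=\sum_{t\le N}\zeta_t\zeta_t',\quad b=\sum_{t\le N}e_t\zeta_t',\quad\hat z=ba^{-1}.
\]
Then $\zeta_{t+1}=\bar S\zeta_t+\bar Be_t$, and
\begin{equation}\label{local}
q_\theta(x)=(2\pi)^{-Nd/2}\exp\Big(-\frac12\sum_{t\le N}\|e_t-z\zeta_t\|^2\Big).
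\end{equation}
At $e^\vt$ we have $a\ge I_m$ by \eqref{quiet}. The pairs $(\bar S,\bar B)$ lie in a compact set. So the functions $a^{\pm1}$, $b$ and $(JM_N^0)^{\pm1}$, and their derivatives in $e$ of each order, are bounded near $e^\vt$, uniformly in $\vt\in\Omega$. By \eqref{contr}, the linear maps $e\mapsto\zeta_N$ and $e\mapsto\zeta_{N+1}$ have uniformly bounded right inverses.

Let $\varphi(z)$ be the Gaussian probability density proportional to \eqref{local}, and put $\bar z=z-\hat z$. Then $\Phi=J\int\varphi\,d\mu$. For $y,l\in\R^m$ define
\[
u=J\int\bar z\varphi\,d\mu,\qquad\mathcal K_{ij}(y,l)=J\int\big((\bar zy)_i(\bar zl)_j-\delta_{ij}\,y'a^{-1}l\big)\varphi\,d\mu.
\]
Clearly $\mathcal K_{ij}(y,l)=\mathcal K_{ji}(l,y)$. Differentiation of the Gaussian density gives
\begin{gather}
d\Phi\,\delta x=\tr\big((\delta b-\hat z\,\delta a)u'\big)-\sum_{t\le N}\sum_{i\le d}\mathcal K_{ii}(\zeta_t,\delta\zeta_t),\label{var}\\
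\frac{\partial(ul)_j}{\partial e_{N,i}}=\mathcal K_{ij}(\zeta_N,l).\label{last}
\end{gather}
We estimate $u$ and $\mathcal K$ at $e^\vt$. By the $k$-jet of a function we mean its derivatives of orders $0,\dots,k$ at this point.

\emph{The bound for $u$.} We have $\hat\theta_n=(\hat\theta_NA_N+x_nZ_n')A_n^{-1}$. Integrating over $x_n$ gives
\begin{equation}\label{mart}
\bar U=U_NA_NA_n^{-1}=U_N-U_NZ_nZ_n'A_n^{-1}.
\end{equation}
With $a_+=a+\zeta_{N+1}\zeta_{N+1}'$, it follows that
\[
\frac{U_N}{M_N^0}=u\Gamma^{-1/2},\qquad\frac{U_N-\bar U}{M_N^0}=u\zeta_{N+1}\zeta_{N+1}'a_+^{-1}\Gamma^{-1/2}.
\]
By the definition of $g$, the $4$-jets of these two functions are bounded by $Cg$.

Take a unit vector $v$ with $\Gamma^{-1/2}v=\kappa v$, and put $\psi=\zeta_{N+1}'a_+^{-1}v$. Then the $4$-jet of $\psi\,u\zeta_{N+1}$ is bounded by $Cg/\kappa$. The function $\psi$ has a bounded $4$-jet, it vanishes at $e^\vt$, and its gradient there has norm at least $c$. Multiplication by such a function maps $3$-jets injectively to $4$-jets, as the terms of lowest degree show. By compactness the inverse is uniformly bounded. Therefore
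\begin{equation}\label{jet}
\text{the $3$-jet of }u\zeta_{N+1}\text{ is bounded by }Cg/\kappa.
\end{equation}
Since $\zeta_{N+1}=0$ at $e^\vt$, the first derivatives in \eqref{jet} give
\begin{equation}\label{ubound}
\|u\|\le Cg/\kappa.
\end{equation}

\emph{The bounds for $\mathcal K$.} For $y\in\R^m$, choose a direction $\delta e$ with $\delta\zeta_N=y$ and $\|\delta e\|\le C\|y\|$. Differentiate $u\Gamma^{-1/2}l$ in $e_{N,i}$, and then along $\delta e$. Since $\zeta_N=0$ at $e^\vt$, formula \eqref{last} gives
\begin{equation}\label{K1}
|\mathcal K_{ij}(y,\Gamma^{-1/2}l)|\le Cg\|y\|\,\|l\|.
\end{equation}

Next, by \eqref{jet} and $\kappa\ge c$, the function
\[
u\bar S\zeta_N=u\zeta_{N+1}-u\Gamma^{-1/2}Be_N
\]
has a $3$-jet bounded by $Cg$. Differentiating it once in $e_{N,i}$ and twice along $\delta e$, we get $|\mathcal K_{ij}(y,\bar Sy)|\le Cg\|y\|^2$. Polarization and the symmetry of $\mathcal K$ yield
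\[
|\mathcal K_{ij}(y,\bar Sl)+\mathcal K_{ji}(\bar Sy,l)|\le Cg\|y\|\,\|l\|.
\]
This lets us move $\bar S$ from the second argument to the first. Doing so $k$ times and applying \eqref{K1}, we find that
\[
|\mathcal K_{ij}(y,\bar S^k\bar Bf)|\le Cg\|y\|\,\|f\|,\qquad k<m,\quad f\in\R^d.
\]
By \eqref{contr} we conclude that
\begin{equation}\label{K2}
|\mathcal K_{ij}(y,l)|\le Cg\|y\|\,\|l\|.
\end{equation}

In \eqref{var}, the increments $\delta a$, $\delta b$ and $\delta\zeta_t=\Gamma^{-1/2}\delta Z_t$ are bounded by $C\|\delta e\|$. Also $\|\delta Z_t\|\le\|\delta x\|$. So \eqref{ubound}, \eqref{K1} and \eqref{K2} give \eqref{dPhi}.

Finally, for $\theta=\vt+z\Gamma^{-1/2}$, the pair $(S(\theta),B)$ is similar to $(\bar S+\bar Bz,\bar B)$. The residuals of $x^\theta$ at $\vt$ are $e_t^\theta+z\zeta_t$, and they are smooth in $(\bar S,\bar B,z)$ near $z=0$. Their derivative in $z$ at zero is therefore uniformly bounded. Now \eqref{dF} follows from \eqref{dPhi}. \qed

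\subsection*{6.4. Proof of Lemma \ref{Lint}}

Fix $\vt\in E$ and put $r=r_0\jb\vt^{-1/(8(nd+4))}$, where $r_0$ is a small constant. In the residual coordinates, let $\mathcal B_1\subset\R^{nd}$ and $\mathcal B_2\subset\R^{Nd}$ be the balls of radius $r$ centred at $(0,e^\vt)$ and $e^\vt$.

On both balls the normalized Gram matrix is at least $I_m/2$. So \eqref{local}, and its analogue for $n$ observations, give $q_\theta\le Ce^{-\|z\|^2/5}$. Since $J$ and $\kappa$ grow polynomially, there is $K_2$ such that
\[
J\kappa\int e^{-\|z\|^2/6}d\mu\le C\jb\vt^{K_2}.
\]
For every $l$, the derivatives of order $l$ of $JU_n$ on $\mathcal B_1$ are therefore bounded by $C_l\jb\vt^{K_2}$. By \eqref{mart}, the same holds for $J\bar U$ on $\mathcal B_2$. The exponent $K_2$ does not depend on $l$.

On either ball, $\log q_\theta$ varies by at most $Cr(1+\|z\|)^2$. Split the integrals defining $M_n$ and $M_N$ at $\|z\|^2=1/r$, and use \eqref{delay}. This gives
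\[
\sup_{\mathcal B_1}JM_n+\sup_{\mathcal B_2}JM_N\le CF(\vt)+Ce^{-1/(30r)}\jb\vt^{K_2}\le C.
\]

Let $\mathcal C(\vt)$ be the set of trajectories with residuals in $\mathcal B_1\cup(\mathcal B_2\times\R^d)$, and put
\[
\gamma(\vt)=J\int_{\mathcal C(\vt)}\frac{\|U_n\|^2}{M_n}\,dx.
\]
Since $\int M_n(x,y)\,dy=M_N(x)$, the Cauchy--Schwarz inequality gives
\[
J\int_{\mathcal B_1}\|U_n\|+J\int_{\mathcal B_2}\|\bar U\|\le C\gamma(\vt)^{1/2}.
\]
Now apply \eqref{interp} with $k=4$ and $l$ large, and use \eqref{delay} again. We obtain
\[
g(\vt)^2\le C\jb\vt^{1/4}\gamma(\vt)+C\jb\vt^{-dm-1}.
\]

It remains to integrate $\gamma$. If $x\in\mathcal C(\vt)$, then
\[
c\Gamma\le A_N(x)\le C\Gamma,\qquad\|(\vt-\hat\theta_N(x))A_N(x)^{1/2}\|\le C.
\]
For fixed $x$, such $\vt$ lie in an ellipsoid of volume $C(\det A_N)^{-d/2}$, and they satisfy $J\le C(\det A_N)^{d/2}$. By Fubini's theorem, $\int_E\gamma\,d\vt\le CG(\mu)$. This proves the first assertion.

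For the second, fix an atom $\theta$ of $\mu$. By \eqref{length}, the coefficients of $s,\dots,s^p$ in $P_\theta P_\vt^{-1}$ are bounded by $\|z\|$. The identity $P_\vt=(P_\theta P_\vt^{-1})^{-1}P_\theta$ then gives $\|\vt\|\le C_\theta(1+\|z\|)^p$. The contribution of this atom to $F(\vt)$ is at most a constant times $Je^{-\|z\|^2/5}$, which tends to zero as $\vt\to\infty$ in $\Omega$. \qed

\end{document}
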